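# When Are Normal Errors the Noisier Ones? Sharp Thresholds for Density Deconvolution on an Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Measurement error decreases the $\chi^2$ divergence between two densities. We ask when $N(0,\sigma^2)$ errors decrease it at least as much as errors with a given law $G$ do, for all bounded densities on an interval of length $L$. Equivalently, we ask when $G$ gives the larger Fisher information matrix in every Bernstein polynomial model. Let $v(L)$ be the threshold value of $\sigma^2$. For Laplace errors with scale $b$ we prove $bL+b^2\log 2\le v(L)\le bL+b^2$ for all $L$, and both constants are best possible. For sub-Gaussian errors, and for ordinary smooth errors with an exponential moment, $v(L)/L\to\max\{1/a,\,1/(\sqrt8\rho)\}$. Here $a$ is the exponential tail rate and $\rho$ is the smallest modulus of a complex zero of the moment generating function. A regular tail is assumed when the first term is the larger. With no assumption on $G$, $v(L)=o(L/\log L)$ forces $G$ to be normal or degenerate. This strengthens Cramér's decomposition theorem, and it is sharp because Poisson errors have $v(L)\sim L/\log L$.

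*Key words and phrases:* Bernstein polynomial model, chi-square divergence, comparison of experiments, deconvolution, Fisher information, less noisy channel.

## 1. Introduction

In density deconvolution one observes $Y=X+\varepsilon$, where $X$ has an unknown density $f$ and the independent error $\varepsilon$ has a known law $G$. Guan (2021) assumes that $f$ is supported on a known interval and fits a Bernstein polynomial model by maximum likelihood. His analysis uses the Fisher information matrices of this model and the data processing inequality
$$\chi^2(h*G\,\|\,f*G)\le\chi^2(h\,\|\,f),\tag{1}$$
which is his Proposition 1. His simulations compare normal with Laplace errors, and his data example uses a normal mixture.

Inequality (1) compares an error law with the absence of error. It is natural to ask for the corresponding comparison between two error laws. How large must the variance of a normal error be before it leaves less information than $G$, whatever $f$ is?

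Convergence rates (Carroll and Hall (1988); Fan (1991)) do not settle this, because they reflect only high frequencies. The classical comparison of experiments (Blackwell (1953)) is too strict. On the whole line, one location experiment is sufficient for another only if its error law is a convolution factor of the other's (Boll (1955); Torgersen (1972)). By Cramér (1936), all factors of a normal law are normal. Even on a short interval, Laplace data cannot be randomized into normal data, because only the former have bounded likelihood ratios. Stone (1961) and Lehmann (1988) studied weaker orders for a single location parameter.

The order suggested by (1) is the *less noisy* order of Körner and Marton (1977). Makur and Polyanskiy (2018) established its $\chi^2$ form and gave criteria for it on finite groups. The closest work on the real line that we know of is by Lou, Bresler and Pananjady (2024). They use signed kernels to turn Laplace, Erlang and uniform errors into approximately normal ones, with a total variation error that is exponentially small in $\sigma^2$. An additive error of this kind does not control the arbitrarily small divergences that occur in deconvolution. Teh and Polyanskiy (2023) used Laplace transforms to compare Poisson and normal mixtures in total variation.

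We obtain comparisons with no additive error and locate the variance at which they begin to hold. Section 2 states the results and their assumptions, and Section 3 gives examples. The proofs are in the Appendix.

## 2. Main Results

### 2.1. The threshold variance

Write $\chi^2(q\|p)=\int (q-p)^2/p$, and let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. The law $G$ need not have a density. Let $I$ be an interval of length $L$. Define $\kappa(L,\sigma)$ as the least constant such that
$$\chi^2(h*\phi_\sigma\|f*\phi_\sigma)\le\kappa(L,\sigma)\,\chi^2(h*G\|f*G)\tag{2}$$
for all bounded densities $f,h$ on $I$ with $\chi^2(h*G\|f*G)<\infty$. Put $\kappa=\infty$ if there is no such constant. The function $\kappa$ is nondecreasing in $L$ and, by (1), nonincreasing in $\sigma$. It is unchanged when $\varepsilon$ is replaced by $-\varepsilon$. The *threshold variance* is
$$v(L)=\inf\{\sigma^2:\kappa(L,\sigma)\le1\}.$$

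Let $\beta_{mi}$, $0\le i\le m$, be the beta$(i+1,m-i+1)$ densities rescaled to $I$. At $f=\sum_i p_i\beta_{mi}$, the Bernstein model has the information matrix
$$\mathcal I_m(f,G)=\left[\int\frac{(\beta_{mi}*G)(\beta_{mj}*G)}{f*G}\right]_{i,j=0}^m .$$

**Proposition 1.** *We have $\kappa(L,\sigma)\le1$ if and only if $\mathcal I_m(f,G)-\mathcal I_m(f,\phi_\sigma)$ is positive semidefinite for every $m$ and every Bernstein density $f$ of degree $m$ with positive weights.*

Inequality (2) passes to the Kullback–Leibler divergence, because
$$\mathrm{KL}(q\|p)=\int_0^1\chi^2\{q\|(1-t)q+tp\}\,dt/t.$$
In that form it holds for samples of every size.

One may also allow arbitrary distributions on $I$ in (2). Smoothing with a narrow uniform density, (1) and Fatou's lemma show that the resulting threshold lies between $v(L)$ and $v(L')$ for every $L'>L$. The results on $v$ below therefore hold for the less noisy order as usually defined.

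### 2.2. Laplace errors

**Theorem 1.** *Let $G$ have density $e^{-|x|/b}/(2b)$. For every $L>0$,*
$$\max\{b^2,\ bL+b^2\log2\}\le v(L)\le bL+b^2 .$$
*Moreover, $v(L)-bL$ tends to $b^2$ as $L\to0$ and to $b^2\log 2$ as $L\to\infty$.*

For example, take the normal error with the same variance, $2b^2$. It is uniformly noisier than the Laplace error if $L\le b$, and it is not if $L>(2-\log2)b\approx1.31b$.

### 2.3. General errors

Let $M(z)=Ee^{z\varepsilon}$ and $a=\sup\{t\ge0:Ee^{t|\varepsilon|}<\infty\}$. When $a>0$, put
$$\rho=\inf\{|z|:\ |\mathrm{Re}\,z|<a,\ M(z)=0\},\qquad c_G=\max\Big\{\frac1a,\ \frac1{\sqrt8\,\rho}\Big\},$$
where $\inf\emptyset=\infty$ and $1/\infty=0$. We use the following conditions, in which $C$ and $K$ are positive constants.

**(A.1)** $M(t)\le\exp\{C(1+t^2)\}$ for all real $t$.

**(A.2)** $\sup_{|\omega-t|\le1}|M(i\omega)|\ge(2+|t|)^{-C}$ for all real $t$.

**(A.3)** $\log P(x\le\varepsilon\le x+K)=-ax+o(x)$ as $x\to\infty$, or the same holds for $-\varepsilon$.

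Condition (A.1) says that $G$ is sub-Gaussian. Condition (A.2) covers ordinary smooth errors, and it allows the characteristic function to have zeros.

**Theorem 2.** *Let $a>0$.*

*(i) Assume (A.1) or (A.2). If $c>c_G$, then $\kappa(L,\sqrt{cL})\le1$ for all large $L$.*

*(ii) Assume $a\ge\sqrt8\rho$ or (A.3). If $0<c<c_G$, there is a $\gamma>0$ such that $\kappa(L,\sqrt{cL})\ge e^{\gamma L}$ for all large $L$.*

*Under the assumptions of both parts, $v(L)/L\to c_G$ as $L\to\infty$.*

The transition is abrupt. Above the slope $c_G$, normal errors are worse for every pair of densities. Below it, they are exponentially better for some pair. The slope does not involve the rate of decay of the characteristic function, which is what governs the classical convergence rates.

Part (i) does need a condition beyond $a>0$.

**Proposition 2.** *Suppose $G$ has a positive density $g$ that is analytic in a strip around the real axis. Suppose also that, for some $t_0>0$, $|g(y+z)|\le Cg(y)$ for all real $y$ and complex $|z|\le t_0$. Then $\kappa(L,\sigma)=\infty$ for all $L,\sigma>0$.*

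This applies to logistic errors, for which $a>0$, and to Student errors.

### 2.4. A characterization of the normal law

If $G=N(\mu,\sigma_0^2)$, then $v(L)\le\sigma_0^2$ for all $L$ by (1). The next theorem shows that all other error laws are separated from this case by a wide gap.

**Theorem 3.** *(i) Let $G$ be any probability law. Suppose that $\kappa(L,\sigma_L)$ stays bounded as $L\to\infty$ for some $\sigma_L^2=o(L/\log L)$. Then $G$ is normal or degenerate. In particular, this conclusion holds if $v(L)=o(L/\log L)$.*

*(ii) If $G$ is Poisson with mean $\mu>0$, then $v(L)\sim L/\log L$ as $L\to\infty$.*

Thus, with unrestricted input, an additive noise channel can be less noisy than a Gaussian channel only if its own noise is Gaussian or degenerate. Cramér's theorem is the special case in which $G$ is a factor of a normal law. The proof of (i) uses Ostrovskii's (1962) theorem on characteristic functions without zeros.

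## 3. Examples

Both parts of Theorem 2 apply to the laws in Table 1. They also apply to every sub-Gaussian law. If such a law is neither normal nor degenerate, Hadamard's factorization gives $\rho<\infty$, so $v(L)$ grows exactly linearly.

Table 1: The limit $c_G$ of $v(L)/L$.

| Error law | $a$ | $\rho$ | $c_G$ |
|---|---|---|---|
| Laplace or gamma, scale $b$ | $1/b$ | $\infty$ | $b$ |
| Uniform on $[-b,b]$ | $\infty$ | $\pi/b$ | $b/(\sqrt8\,\pi)$ |
| $\pm b$ with equal probabilities | $\infty$ | $\pi/(2b)$ | $b/(\sqrt2\,\pi)$ |

**Framingham errors.** For $G=\alpha N(0,\sigma_1^2)+(1-\alpha)N(0,\sigma_2^2)$ with $0<\alpha<1$ and $\sigma_1<\sigma_2$, the zeros of $M$ solve
$$(\sigma_2^2-\sigma_1^2)z^2/2=\log\{\alpha/(1-\alpha)\}+(2k+1)\pi i,\qquad k\in\mathbb Z.$$
Hence
$$c_G=\frac{(\sigma_2^2-\sigma_1^2)^{1/2}}{4\,[\pi^2+\log^2\{\alpha/(1-\alpha)\}]^{1/4}} .$$
Guan (2021) uses two such mixtures for the errors of the averaged blood pressure readings. They give $c_G\approx0.91$ and $1.02$ mmHg. These are limiting slopes, and Theorem 2 gives no error term at a fixed $L$.

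## 4. Concluding Remarks

Our comparisons concern divergences and information matrices. They do not assert that the risks in every decision problem are ordered. We have not characterized all laws with $v(L)<\infty$, since Theorem 2(i) and Proposition 2 leave some laws undecided. We also do not know how far (A.3) can be weakened.

## Appendix

Throughout, $Z$ is standard normal. The letters $C$ and $c'$ denote positive constants that may change from line to line.

For a bounded $f\ge0$ on $I$ with $\int f>0$, and a complex $w$ with $w/f$ bounded and $w=0$ where $f=0$, put
$$Q_G(w;f)=\int\frac{|w*G|^2}{f*G}.$$
Define $Q_\sigma$ in the same way with $\phi_\sigma$ in place of $G$. By the Cauchy–Schwarz inequality, for real functions $\zeta$,
$$\Big|\int\zeta\,(w*\phi_\sigma)\Big|^2\le Q_\sigma(w;f)\int\zeta^2\,(f*\phi_\sigma).\tag{3}$$

**Lemma 1.** *If $\kappa=\kappa(L,\sigma)<\infty$, then $Q_\sigma(w;f)\le\max(\kappa,1)\,Q_G(w;f)$.*

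*Proof.* We may assume that $w$ is real and $\int f=1$. Put $w_0=w-f\int w$. Both forms satisfy $Q(w;f)=(\int w)^2+Q(w_0;f)$. Apply (2) to $h=f+tw_0$ with $t$ small. ∎

### Proof of Proposition 1

Since $u^{\mathrm T}\mathcal I_m(f,G)u=Q_G(\sum u_i\beta_{mi};f)$, necessity follows from Lemma 1.

Conversely, the matrix inequalities give (2) with constant 1 for Bernstein densities of equal degree with positive weights. Suppose first that $f$ and $h$ are bounded above and away from zero. Take as weights their integrals over $m+1$ equal subintervals of $I$. The resulting Kantorovich polynomials obey the same bounds and converge to $f$ and $h$ in $L^1$. Both divergences then converge along a subsequence, since their integrands are dominated by $C\,1_I*G$ and $C\,1_I*\phi_\sigma$.

For general $f$ and $h$, mix each with the uniform density, giving the latter weight $\eta$. By joint convexity, this does not increase the divergence under $G$. Let $\eta\to0$ and use Fatou's lemma on the normal side. ∎

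### Proof of Theorem 1

By scaling, take $b=1$ and $I=[0,L]$. Let $g(y)=e^{-|y|}/2$.

*Upper bound.* Let $\zeta$ be bounded and put $F=\zeta*\phi_\sigma$. We modify the familiar Laplace inverse $F-F''$ (Stefanski and Carroll (1990)) outside $I$:
$$u(y)=\begin{cases}F(0)-F'(0),&y<0,\\ F(y)-F''(y),&0\le y\le L,\\ F(L)+F'(L),&y>L.\end{cases}$$
Fix $x\in I$, and put $d=L-x$ and $A(p)=F(x+p)+F'(x+p)-F(x)$. Then $u(x+p)-F(x)$ equals $A(p)-A'(p)$ on $[0,d]$ and $A(d)$ beyond. Integration by parts gives
$$\int_0^\infty\{u(x+p)-F(x)\}e^{-p}dp=F'(x),$$
$$\int_0^\infty\{u(x+p)-F(x)\}^2e^{-p}dp=F'(x)^2+\int_0^dA'(p)^2e^{-p}dp .$$
Combining these with their reflections, we get $Eu(x+\varepsilon)=F(x)$ and
$$\mathrm{Var}\,u(x+\varepsilon)=F'(x)^2+\int_0^{L-x}D_+(p)\,dp+\int_0^xD_-(p)\,dp,\tag{4}$$
where $D_\pm(p)=\tfrac12e^{-p}\{F'(x\pm p)\pm F''(x\pm p)\}^2$.

Let $V(s)=\sum_{k\ge1}s^kF^{(k)}(x)^2/k!$. The Hermite expansion gives $\mathrm{Var}\,\zeta(x+\sigma Z)=V(\sigma^2)$. Because $F$ is entire,
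$$F'(x\pm p)\pm F''(x\pm p)=\sum_{k\ge0}(\pm1)^kF^{(k+1)}(x)\frac{p^k+kp^{k-1}}{k!}.$$
The Cauchy–Schwarz inequality now yields, for $0<s<\sigma^2$,
$$D_\pm(p)\le J(p,s)V'(s),\qquad J(p,s)=\tfrac12e^{p^2/s-p}\{(1+p/s)^2+1/s\}.\tag{5}$$
The function $J$ decreases in $s$. With $t=p/(p+1)$,
$$J(p,p+1)=\tfrac12e^{-t}(2+t+t^2)\le1 .$$

Take $\sigma^2=L+1$. Use (5) with $s=1+p$ in the first integral of (4), and with $s=1+L-x+p$ in the second. Since $F'(x)^2\le V(1)$, the bounds telescope:
$$\mathrm{Var}\,u(x+\varepsilon)\le V(\sigma^2)=\mathrm{Var}\,\zeta(x+\sigma Z),\qquad x\in I.\tag{6}$$
The two conditional means agree, so $\mathrm{Var}_{f*g}u\le\mathrm{Var}_{f*\phi_\sigma}\zeta$ for every density $f$ on $I$. Therefore
$$\Big\{\int\zeta\,[(h-f)*\phi_\sigma]\Big\}^2=\Big\{\int u\,[(h-f)*g]\Big\}^2\le\chi^2(h*g\|f*g)\,\mathrm{Var}_{f*\phi_\sigma}\zeta .$$
Taking the supremum over bounded $\zeta$ of unit variance gives $\kappa\le1$.

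*Long intervals.* Fix $c\in(\log2,1)$. Since $J(p,p+c)\to2e^{-c}<1$, there are $p_0$ and $\delta\in(0,1)$ with $J(p,p+c)\le1-\delta$ for $p\ge p_0$. Put $p_1=p_0+(1-c)/\delta$. Let $s(p)$ be the continuous function with $s(0)=1$, slope $1-\delta$ on $[p_0,p_1]$, and slope 1 elsewhere. Then $J(p,s(p))\le s'(p)$ almost everywhere, and $s(p)=p+c$ for $p\ge p_1$.

Let $L\ge2p_1+2$ and $\sigma^2=L+c$. The longer integral in (4) has length $d\ge p_1+1$. Using $s=s(p)$, we bound it by $V(d+c)-V(1)$. Using $s=d+c+p\ge p+1$, we bound the shorter one by $V(L+c)-V(d+c)$. Thus (6) holds again, and $v(L)\le L+c$.

*Lower bounds.* Suppose $\kappa(L,\sigma)\le1$. Let $k$ be a smooth density supported inside $I$, and let $f$ be a density on $I$ that is bounded above and away from zero.

For $w=k-k'$, the function $w*g$ is the convolution of $k$ with the standard exponential density. Also $f*g\ge g\int e^{-x}f$. Jensen's inequality gives $Q_G(w;f)\le2e^L/\int e^{-x}f$. By Lemma 1 and (3) with $\zeta(y)=e^y$,
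$$\frac{4(\int e^xk)^2}{e^{\sigma^2}\int e^{2x}f}\le\frac{2e^L}{\int e^{-x}f}.$$
Concentrating $k$ at $L$ and $f$ at $0$ gives $\sigma^2\ge L+\log2$.

Next take $w=k'$ and $f=k+\eta1_I$. Since $|g'|=g$ almost everywhere, $Q_G(w;f)\le1$. Lemma 1 and (3) with $\zeta(y)=y$ give $1\le\int(x^2+\sigma^2)f$. Letting $\eta\to0$ and concentrating $k$ at $0$ gives $\sigma^2\ge1$. Both limits in the theorem follow. ∎

### Three lemmas

The following lemmas supply the upper bounds in Theorems 2 and 3. Let $a>0$, $I=[-\ell,\ell]$, $L=2\ell$ and $\lambda=\ell/\sigma^2$. Fix $f$ and $h$ with $\chi^2_G:=\chi^2(h*G\|f*G)<\infty$, and write $\chi^2_\sigma$ for the divergence under normal errors. None of the constants below depends on $f$ or $h$.

Let $X\sim f$ be independent of $\varepsilon$ and $Z$, and define
$$r=\frac{(h-f)*G}{f*G},\quad\bar r(x)=Er(x+\varepsilon),\quad B_x^2=\mathrm{Var}\,r(x+\varepsilon),\quad B^2=EB_X^2 .$$
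Then $\chi^2_G=E\bar r(X)^2+B^2$. Put $w=h-f-\bar rf$, and let $\hat w(z)=\int e^{zx}w(x)dx$, which is entire. For $|\mathrm{Re}\,z|<a/2$,
$$M(z)\hat w(z)=E\{e^{zX}\Gamma_X(z)\},\qquad\Gamma_x(z)=E[\{r(x+\varepsilon)-\bar r(x)\}e^{z\varepsilon}],\tag{7}$$
$$|\Gamma_x(z)|^2\le B_x^2\{M(2\,\mathrm{Re}\,z)-|M(z)|^2\}.\tag{8}$$
In particular, $\hat w(0)=0$. If $B=0$, then $w=0$ and $\chi^2_\sigma\le E\bar r(X)^2=\chi_G^2$ by (1). We therefore assume $B>0$.

Define
$$\Lambda(\tau)=(Ee^{2\tau X})^{1/2},\qquad T(z)=\frac{|\hat w(z)|}{B\,\Lambda(\mathrm{Re}\,z)} .$$
Then
$$\Lambda(\tau')\le e^{\ell|\tau-\tau'|}\Lambda(\tau),\qquad|M(z)|\,T(z)\le M(2\,\mathrm{Re}\,z)^{1/2}\quad(|\mathrm{Re}\,z|<a/2).\tag{9}$$
Finally, let $\psi=f*\phi_\sigma$, $q_0=w*\phi_\sigma$ and $q_1(y)=\int_y^\infty q_0$. By Fourier inversion, along any vertical line,
$$q_j(y)=\frac1{2\pi i}\int e^{\sigma^2z^2/2-zy}z^{-j}\hat w(z)\,dz,\qquad j=0,1.\tag{10}$$
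Because $|X|\le\ell$,
$$\psi(y)\ge\phi_\sigma(y)\,e^{-\sigma^2\lambda^2/2}\,\Lambda\{y/(2\sigma^2)\}^2.\tag{11}$$

**Lemma 2.** *We have*
$$\chi^2_\sigma-\chi^2_G\le-B^2+\int\frac{q_0^2}{\psi}+\frac L{\sigma^2}\sup_y\frac{q_1(y)^2}{\psi(y)} .$$

*Proof.* Condition on $X+\sigma Z=y$, and put $H(y)=E\{\bar r(X)\mid y\}$. Then $(h-f)*\phi_\sigma=H\psi+q_0$, so
$$\chi^2_\sigma-\chi^2_G=-B^2-\int\mathrm{Var}\{\bar r(X)\mid y\}\,\psi+2\int Hq_0+\int q_0^2/\psi .$$
The function $H$ grows at most exponentially. The function $q_1$ has Gaussian decay in both directions, because $\int w=0$. Hence $\int Hq_0=\int H'q_1$.

Differentiation gives the standard identity $H'(y)=\sigma^{-2}\mathrm{Cov}\{\bar r(X),X\mid y\}$. Therefore
$$2H'q_1-\mathrm{Var}\{\bar r(X)\mid y\}\,\psi\le\sigma^{-4}\,\mathrm{Var}(X\mid y)\,q_1^2/\psi .$$
By the same identity, $\sigma^{-2}\mathrm{Var}(X\mid y)$ is the derivative of $E(X\mid y)\in I$. Its integral over $y$ is thus at most $L$. ∎

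**Lemma 3.** *Fix $\delta\in(0,1/8]$ and $R_0,C_0>0$. Let $\sigma\ge1$, $R_0\le R<a/2$ and $\lambda^2/4\le(1/2-2\delta)R^2$. Suppose that $M$ has no zero in $|z|\le R$ and that*
$$M(2\,\mathrm{Re}\,z)/|M(z)|^2-1\le C_0|z|^2e^{2\delta\sigma^2|z|^2},\qquad|z|\le R.\tag{12}$$
*Let $y=2\sigma^2\tau$ be such that*
$$T(z)\le C_0e^{\delta\sigma^2|z|^2}\quad\text{whenever }\mathrm{Re}\,z=\tau,\ |z|\ge R.\tag{13}$$
*Then, for $j=0,1$ and a constant $C=C(\delta,R_0,C_0)$,*
$$\frac{q_j(y)^2}{\psi(y)}\le C\sigma^{2j-3}E\{B_X^2e^{-(y-X)^2/(8\sigma^2)}\}+CB^2e^{-\delta\sigma^2R_0^2/2-\delta y^2/(4\sigma^2)}.\tag{14}$$

*Proof.* Use (10) on the line $\mathrm{Re}\,z=\tau$. By (11), on this line
$$\psi(y)^{-1/2}\,|e^{\sigma^2z^2/2-zy}\hat w(z)|\le C\sigma^{1/2}B\,T(z)\,e^{\sigma^2(\lambda^2/4-|z|^2/2)} .$$
For $|z|\ge R$, this is at most $C\sigma^{1/2}Be^{-\delta\sigma^2|z|^2}$. The part of the line outside the disc $|z|\le R$ is therefore covered by the last term of (14).

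If $|\tau|<R$, a chord of the disc remains. By (7), its contribution is $ES(X)$, where
$$S(x)=\frac1{2\pi i}\int_{\rm chord}e^{\sigma^2z^2/2-z(y-x)}\frac{\Gamma_x(z)}{z^jM(z)}\,dz .$$
The integrand is analytic on the closed disc, so we may deform the path separately for each $x$. Put $\tau_x=(y-x)/(2\sigma^2)$, and note that $|\tau-\tau_x|\le\lambda/2$. By (8) and (12), the modulus of the integrand is at most
$$C\sigma^{1/2}\phi_\sigma(y-x)^{1/2}B_x\,|z|^{1-j}\exp[\sigma^2\{(\mathrm{Re}\,z-\tau_x)^2-(\tfrac12-\delta)|z|^2\}].$$

Slide the chord toward $\mathrm{Re}\,z=\tau_x$ until it reaches that line or shrinks to a point. This adds two arcs of $|z|=R$. On them $|\mathrm{Re}\,z-\tau_x|\le\lambda/2$, so the exponential factor is at most $e^{-\delta\sigma^2R^2}$. On the new chord it is at most $e^{-3\sigma^2|z|^2/8}$. Since $R\ge\max(R_0,|\tau|)$, we obtain
$$|S(x)|\le C\phi_\sigma(y-x)^{1/2}B_x\big\{\sigma^{j-3/2}e^{-\sigma^2\tau_x^2/4}+e^{-\delta\sigma^2(R_0^2/4+\tau^2/2)}\big\}.$$
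Now apply the Cauchy–Schwarz inequality, using $E\phi_\sigma(y-X)=\psi(y)$. ∎

**Lemma 4.** *Let $\sigma\ge1$, $\tau_0>\lambda$ and $k\ge0$. Suppose that $T(z)\le A(2+|z|)^k$ on the lines $\mathrm{Re}\,z=\pm\tau_0$. If $s=|y|/\sigma^2\ge2\tau_0$, then for $j=0,1$,*
$$\frac{q_j(y)^2}{\psi(y)}\le CA^2B^2(2+s)^{2k}\exp[-\sigma^2\{4\lambda(\tau_0-\lambda)+(s-3\lambda)^2/2\}].\tag{15}$$
*Here $C$ depends only on $k$ and on a positive lower bound for $\tau_0$.*

*Proof.* By symmetry, take $y>0$. The function $\hat w(z)e^{-\ell z}(2+z)^{-k}$ is bounded and analytic on $\mathrm{Re}\,z\ge\tau_0$. By the Phragmén–Lindelöf principle, in this half-plane
$$|\hat w(z)|\le CAB\,\Lambda(\tau_0)\,e^{\ell(\mathrm{Re}\,z-\tau_0)}(2+|z|)^k .$$
Using (10) on the line $\mathrm{Re}\,z=s-\lambda>\tau_0$ gives
$$|q_j(y)|\le C\sigma^{-1}AB\,\Lambda(\tau_0)(2+s)^k\exp[-\sigma^2\{(s-\lambda)^2/2+\lambda\tau_0\}].$$
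By (9) and (11),
$$\psi(y)\ge c'\sigma^{-1}\Lambda(\tau_0)^2\exp[-\sigma^2\{(s+\lambda)^2/2-2\lambda\tau_0\}].$$
These two bounds give (15). ∎

### Proof of Theorem 2

Let $\sigma^2=cL$, so that $\lambda=1/(2c)$ is fixed.

*Part (i).* The condition $c>c_G$ means that $\lambda<a/2$ and $\lambda<\sqrt2\rho$. Fix $R=R_0$ with $\lambda/\sqrt2<R<\min(\rho,\lambda)$, and then fix $\delta$ as in Lemma 3. On $|z|\le R$, $|M|$ is bounded away from zero and
$$M(2\,\mathrm{Re}\,z)-|M(z)|^2\le E|e^{z\varepsilon}-1|^2\le|z|^2E(\varepsilon^2e^{2R|\varepsilon|}).$$
Thus (12) holds.

To verify (13) we must divide by $M$, which may vanish. Let $D$ be a closed disc with centre $z$ and radius $t$ inside the strip $|\mathrm{Re}\,z|<a/2$. Subharmonicity of $\log|\hat w|$ and (9) give
$$\log T(z)\le\ell t+\tfrac12\max_{\xi\in D}\log M(2\,\mathrm{Re}\,\xi)+\operatorname{avg}_D\log(1/|M|),\tag{16}$$
where $\operatorname{avg}_D$ denotes the area average.

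*Under (A.1).* Let $|z|\ge R$ and $t=\eta|z|$, where $\eta=\min\{1,\delta R/(2\lambda)\}$. Since $M(0)=1$, the average of $\log^-|M|$ over $|\xi|\le2|z|$ is at most that of $\log^+|M|$. The latter is at most $C(1+|z|^2)$. The disc $D$ occupies the fraction $\eta^2/4$ of this larger disc. By (16),
$$\log T(z)\le\sigma^2\lambda\eta|z|+C(1+|z|^2)\le\delta\sigma^2|z|^2$$
for large $L$. Hence (14) holds for every $y$, and
$$\int q_0^2/\psi\le CB^2\sigma^{-2},\qquad\sup q_1^2/\psi\le CB^2\sigma^{-1}.\tag{17}$$

*Under (A.2).* Fix $\lambda<\tau_0<\tau_1<a/2$ and
$$0<\eta<\min\{(\tau_1-\tau_0)/4,\ \tau_0-\lambda,\ \delta R^2/(2\lambda)\}.$$
Let $M_1$ bound $|M|$ on the strip $|\mathrm{Re}\,z|\le\tau_1$. There $U=\log(M_1/|M|)$ is nonnegative and superharmonic. Given $z=\tau+i\omega$ with $|\tau|\le\tau_0$, condition (A.2) supplies $\omega'$ with $|\omega'-\omega|\le1$ and $U(i\omega')\le C\log(2+|\omega|)$.

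Join $i\omega'$ to $z$ by a bounded number of discs of radius $\eta$, centred on the segment between them at spacing at most $\eta$. The average of $U$ over the first disc is at most $U(i\omega')$. Each disc contains a point where $U$ does not exceed its average over that disc, and the next disc lies within distance $3\eta$ of this point. So the average grows by a factor of at most 9 at each step. By (16), for some fixed $k$,
$$T(z)\le Ce^{\sigma^2\lambda\eta}(2+|z|)^k,\qquad|\mathrm{Re}\,z|\le\tau_0 .$$
This implies (13), and hence (14), for $|y|\le2\sigma^2\tau_0$. For the other $y$, use Lemma 4 with $A=Ce^{\sigma^2\lambda\eta}$. Since $\eta<\tau_0-\lambda$, both the integral and the supremum of the bound (15) are $O(B^2e^{-c'\sigma^2})$. Thus (17) holds again.

In either case, Lemma 2 and (17) give
$$\chi^2_\sigma-\chi^2_G\le-B^2(1-C\sigma^{-2}-CL\sigma^{-3}),\tag{18}$$
which is negative for large $L$.

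*Part (ii) when $a\ge\sqrt8\rho$.* If $\rho=\infty$, there is nothing to prove. Otherwise let $z_0=\tau+i\omega$ be a zero of $M$ with $|z_0|=\rho$. By monotonicity in $\sigma$, we may assume $\sqrt2\rho<\lambda<2\rho$. On $I=[-\ell,\ell]$, take
$$f(x)=e^{x^2/(2\sigma^2)-2\tau x},\qquad w(x)=e^{-z_0x}.$$
Choose $K_0$ with $P(|\varepsilon|\le K_0)\ge1/2$, and note that $Ee^{2\rho|\varepsilon|}<\infty$.

Let $|y|\le\ell-K_0$. Then $f*G(y)\ge c'f(y)$, because $|(\log f)'|\le\lambda+2\rho$ on $I$. Since $M(z_0)=0$,
$$|w*G(y)|=e^{-\tau y}\,\big|E(e^{z_0\varepsilon};\,|y-\varepsilon|>\ell)\big|\le Ce^{-\tau y-\rho(\ell-|y|)} .$$
For $|y|>\ell-K_0$, use $|w*G|^2/(f*G)\le(|w|^2/f)*G$ and $P(|x+\varepsilon|>\ell-K_0)\le Ce^{-2\rho(\ell-|x|)}$. The two ranges together give
$$Q_G(w;f)\le C\int_Ie^{-x^2/(2\sigma^2)-2\rho(\ell-|x|)}dx\le Ce^{-\sigma^2\lambda^2/2}.\tag{19}$$
The last step uses $x^2/(2\sigma^2)\ge\sigma^2\lambda^2/2-\lambda(\ell-|x|)$ and $\lambda<2\rho$.

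Now let $|y-2\sigma^2\tau|\le1$. Then
$$f*\phi_\sigma(y)=\phi_\sigma(y)\int_Ie^{x(y/\sigma^2-2\tau)}dx\le C\sigma e^{-2\sigma^2\tau^2}.$$
Comparing the integral over $I$ with that over the whole line, we also have
$$\begin{aligned}|w*\phi_\sigma(y)-e^{-z_0y+\sigma^2z_0^2/2}|&\le e^{-\tau y+\sigma^2\tau^2/2}P(|y-\sigma^2\tau+\sigma Z|>\ell)\\&\le Ce^{-\tau y+\sigma^2\{\tau^2-(\lambda-|\tau|)^2\}/2}.\end{aligned}$$
The main term has modulus $e^{-\tau y+\sigma^2(\tau^2-\omega^2)/2}$. It dominates the error because $\lambda>\sqrt2\rho\ge|\tau|+|\omega|$. Integrating over these $y$ gives $Q_\sigma(w;f)\ge c'\sigma^{-1}e^{-\sigma^2\rho^2}$. By Lemma 1 and (19),
$$\max(\kappa,1)\ge c'\sigma^{-1}e^{\sigma^2(\lambda^2/2-\rho^2)},$$
which grows exponentially in $L$.

*Part (ii) when $a<\sqrt8\rho$.* Now $c_G=1/a$. By reflection, assume that (A.3) holds for $\varepsilon$. By monotonicity, assume that $t=1/c$ lies in $(a,4a/3]$, and fix $0<\eta<t-a$. On $I=[0,L]$, let $f_0$ and $h$ be the uniform densities on $[0,K]$ and $[L-K,L]$. Put $f=f_0+e^{-2aL}h$.

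There is a fixed $y_0$ such that $f_0*G(y)\ge e^{-(a+\eta)y}$ for $y\ge y_0$. Also $h*G(y)\le Ce^{-(a-\eta)|y-L|}$ for all $y$. Since $\eta<a/3$,
$$Q_G(h;f)\le\int_{y_0}^\infty\frac{(h*G)^2}{f_0*G}+e^{2aL}\int_{-\infty}^{y_0}h*G\le Ce^{(a+\eta)L}.$$
For $|y-2L|\le1$, we have $h*\phi_\sigma(y)\asymp\sigma^{-1}e^{-tL/2}$ and $f_0*\phi_\sigma(y)\asymp\sigma^{-1}e^{-2tL}$. Because $2a+t/2\ge2t$, it follows that $Q_\sigma(h;f)\ge c'\sigma^{-1}e^{tL}$. Lemma 1 gives $\max(\kappa,1)\ge c'\sigma^{-1}e^{(t-a-\eta)L}$. ∎

### Proof of Proposition 2

Suppose $\kappa(L,\sigma)<\infty$. Let $f$ be uniform on $I$ and let $t>0$. By Lemma 1 and (3) with $\zeta(y)=e^{ty}$, we have $|\int e^{tx}w|^2\le C_tQ_G(w;f)$ for all bounded $w$ on $I$. The Riesz representation theorem gives a function $u$ with $\int u^2(f*g)<\infty$ and $\int u\,(w*g)=\int e^{tx}w$ for all such $w$.

The hypothesis on $g$ implies $f*g\asymp g$, so $\int|u|g<\infty$. It also implies that $F(x)=\int u(y)g(y-x)dy$ is real analytic on $\mathbb R$ and satisfies $|F(x)|\le C^{1+|x|/t_0}\int|u|g$, where $C$ is the constant in the hypothesis. But $F(x)=e^{tx}$ on $I$, and hence on $\mathbb R$. This is impossible when $t>t_0^{-1}\log C$. ∎

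### Proof of Theorem 3

*Part (i).* Choose $\kappa_0\ge1$ with $\kappa(L,\sigma_L)\le\kappa_0$ for large $L$. We first bound the tails of $G$.

Put $L=12x$ and $\theta=\exp(-2x^2/\sigma_L^2)$. Let $f_0$ and $h$ be the uniform densities on $[0,6x]$ and $[10x,12x]$, and let $f=f_0+\theta h$. Applying (3) to the indicator of $(8x,\infty)$ gives $Q_{\sigma_L}(h;f)\ge1/(8\theta)$.

Let $p=P(7x\le\varepsilon\le9x)$, and suppose $p>0$. On $[9x,13x]$ we have $f_0*G\ge p/(6x)$ and $h*G\le1/(2x)$. Elsewhere we use $f*G\ge\theta\,h*G$. By Lemma 1,
$$\frac1{8\theta}\le\kappa_0Q_G(h;f)\le\kappa_0\Big\{\frac3p+\frac{P(|\varepsilon|>x)}\theta\Big\}.$$
Thus $p\le48\kappa_0\theta$ for large $x$, and the same bound holds for $-\varepsilon$.

By assumption, $\log(1/\theta)/(x\log x)\to\infty$. Summing over a geometric sequence of values of $x$ shows that, for every $A>0$,
$$P(|\varepsilon|>x)\le C_Ae^{-Ax\log x},\qquad x>0.$$
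Hence $Ee^{t|\varepsilon|}\le1+C_At\exp\{Ae^{(t+1)/A}\}$ for $t>0$. Since $A$ is arbitrary, $M$ is entire and
$$\log^+\log^+|M(z)|=o(|z|),\qquad|z|\to\infty.\tag{20}$$

Now $a=\infty$. If $M$ had a zero, Theorem 2(ii) and monotonicity in $\sigma$ would give $\kappa(L,\sigma_L)\to\infty$. So $M$ has no zeros. Ostrovskii's (1962) theorem states that an entire characteristic function without zeros that satisfies (20) belongs to a normal or degenerate law; see Eremenko and Fryntov (2021) for a short proof. This proves (i).

*Part (ii), lower bound.* Let $n=\lfloor L\rfloor-1\ge2$, and let $f$ and $h$ be the uniform densities on $[0,1]$ and $[n,n+1]$. With $p_k=P(\varepsilon=k)$,
$$1+\chi^2_G=\sum_k\frac{p_k^2}{p_{k+n}}\le\frac{n!}{\mu^n}\sum_kp_k2^{k+n}=e^{n\log n+O(n)}.$$
The Cauchy–Schwarz inequality with test function $e^{ty}$, $t=(n-1)/\sigma^2$, gives $1+\chi^2_\sigma\ge e^{(n-1)^2/\sigma^2}$. Therefore $v(L)\ge\{1-o(1)\}L/\log L$.

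*Part (ii), upper bound.* Let $\sigma^2=cL/\log L$ with $c>1$. Then $\lambda=(\log L)/(2c)$ and $e^{2\lambda}=L^{1/c}=o(\sigma^2)$. The function $M$ has no zeros, and
$$M(2\,\mathrm{Re}\,z)/|M(z)|^2=\exp(\mu|e^z-1|^2).$$
Take $R=\lambda$, $R_0=1$, $\delta=1/8$ and $\tau_0=\lambda+1$. For $|z|\le R$, the left side of (12) is at most $\mu|z|^2\exp(2|z|+\mu|z|^2e^{2\lambda})$. Since $2|z|\le1+|z|^2$, (12) holds for large $L$ with a fixed $C_0$.

By (9), $T(z)\le A:=\exp\{\mu(1+e^{\tau_0})^2/2\}=e^{o(\sigma^2)}$ on $|\mathrm{Re}\,z|\le\tau_0$. Hence Lemma 3 applies for $|y|\le2\sigma^2\tau_0$, and Lemma 4 applies with $k=0$ for the other $y$. They give (17), and therefore (18). Because $L/\sigma^3\to0$, we conclude that $v(L)\le cL/\log L$ for large $L$. ∎
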